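\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{A Short Proof of Asymptotically Powerful Detection for
Filamentary Objects, with a Corrected Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A chain of pixels with an elevated mean may be hidden in a Gaussian
noise image with $n$ columns. Ni, Cao and Huo proposed a two-step test
for this problem, and their main theorem asserts that both of its error
probabilities vanish. We give a short, self-contained analysis that uses
no limit theorem for longest runs. We also find that the theorem is
false when the slack in the scan threshold is too small: the false alarm
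probability then tends to one. Our proof covers exactly the parameter
values for which the theorem is true, and we give an explicit admissible
range. Finally, replacing the second step by a linear-time scan restores
the conclusion for all parameter values, under the original hypotheses.
\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{eciding} whether a noisy image contains a faint curve
is difficult because the candidate curves are exponentially many. A
common remedy is to threshold the pixels and examine only the chains
that survive. In \cite{ADH06}, the authors detect filaments in point
clouds from the length of the longest significant run. In \cite{CH06},
the Erd\H{o}s--R\'enyi law \cite{ER70} is extended to such runs in a
strip of fixed height, and \cite{NCHnet} allows the height to grow. In
\cite{AG13}, percolation theory is used to analyze the largest
significant cluster in a square lattice, as well as a scan over the
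significant clusters.

We consider the test of Ni, Cao and Huo \cite{NCH}. It rejects if some
significant chain is too long, or if some significant chain has a
normalized sum above $\sqrt{2(1+\delta_2)\log n}$. The main result,
\cite[Theorem 3.4]{NCH}, states that this test is asymptotically
powerful under the signal conditions of \cite[Theorems 3.2 and
3.3]{NCH}. Its proof relies on the ratio limit and the almost sure law
of \cite{CH06}, Egoroff's theorem, the moment generating function of a
truncated normal variable, and a correlation inequality for associated
variables. We know of no other proof.

That proof contains a sign error. In the argument for
\cite[Theorem 3.1]{NCH}, the substitution $z=y-\omega$ in
$\int_{x^*}^{\infty}e^{-(y-\omega)^2/2}\,dy$ is given the lower limit
$x^*+\omega$ instead of $x^*-\omega$. This leads to the claim that every
$\delta_2>0$ is admissible. We show that the claim is false, even for
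the parameters of the numerical study in \cite{NCH}. Hence the theorem
cannot be proved for arbitrary $\delta_2$. The phenomenon has
precedents. In \cite{Shao}, the scan of a non-Gaussian sequence is shown
to exceed $\sqrt{2\log n}$ by a constant factor for some distributions,
and in \cite[Lemma 5]{AG13} the null level of a scan over significant
clusters depends on a percolation decay rate.

This work has three parts. First, we prove the theorem from Fekete's
lemma, the union bound, the normal tail bound and the weak law of large
numbers. Under the null hypothesis we take a geometric mean of two
trivial estimates. Under the alternative, one argument with disjoint
blocks, a device that goes back to \cite{ER70}, handles both steps of
the test. These two arguments occupy Appendices \ref{app:null} and
\ref{app:alt}. Second, we show that the one condition we place on
$\delta_2$ is necessary, so no true case of the theorem is lost. Third,
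we modify the second step so that no condition on $\delta_2$ is needed.

Section \ref{sec:model} describes the model and the test, and Section
\ref{sec:asym} states the results. Section \ref{sec:num} evaluates the
constants, and Section \ref{sec:ext} presents the modified test. The
proofs are collected in the Appendix.

\section{Statistical model}\label{sec:model}

The model and the algorithm in this section are those of \cite{NCH}.

\subsection{Model and Notations}

An image consists of independent variables $X(i,j)$, with rows
$1\le i\le m$ and columns $1\le j\le n$. A \emph{chain} $\LL$ of length
$|\LL|=k$ has one node in each of $k$ consecutive columns, and the rows
of successive nodes differ by at most $C$. We say that it \emph{crosses}
these columns. With
\[
D=\min\{2C+1,m\},
\]
at most $mD^k$ chains cross $k$ given columns.

Under $\HH_0$, every $X(i,j)$ is $N(0,1)$. Under $\HH_1$, the variables
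on an unknown chain $\LL_n^0$ of length $\ell_n$ are $N(\mu,1)$ and the
others are $N(0,1)$. We write $\PP_0$ and $\PP_1$ for the two laws.

A node is \emph{significant} if its value exceeds a level $x^*$, and a
chain is significant if all its nodes are. Put
\[
p=\PP(N(0,1)>x^*),\qquad p_1=\PP(N(\mu,1)>x^*).
\]
The positive integers $m,C$, the level $x^*$ and the mean $\mu>0$ are
constants, and $n\to\infty$.

Let $P_k$ be the null probability that some significant chain crosses
$k$ given consecutive columns. Cutting a chain in two and using the
independence of the columns gives $P_{k+l}\le P_kP_l$. By Fekete's
lemma, applied as is customary in percolation theory \cite{Grimmett},
the limit
\begin{equation}\label{eq:rho}
\rho=\lim_{k\to\infty}P_k^{1/k}=\inf_{k\ge1}P_k^{1/k}
\end{equation}
exists. Since $p^k\le P_k\le m(Dp)^k$ and $P_1<1$, we have
\begin{equation}\label{eq:rhobounds}
p\le\rho\le Dp,\qquad \rho<1.
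\end{equation}
In \cite{CH06,NCH}, $\rho$ is defined as $\lim P_k/P_{k-1}$. This is the
same number, because a limit of ratios is also the limit of the roots.
The level $x^*$ is chosen in \cite{NCH} so that $\rho<1/(2C+1)$; we do
not need this restriction.

\subsection{Algorithm}

The \emph{score} of a chain is
\[
X(\LL)=|\LL|^{-1/2}\sum_{(i,j)\in\LL}X(i,j).
\]
Let $|L_0(n)|$ be the greatest length, and $X_s^*$ the greatest score,
of a significant chain ($0$ and $-\infty$ if there is none). Fix
$\epsilon,\delta_2>0$ and set
\[
b_n=(1+\epsilon/2)\log_{1/\rho}n,\qquad
\tau_n=\sqrt{2(1+\delta_2)\log n}.
\]
\begin{itemize}
\item \textbf{Step I:} Reject $\HH_0$ if $|L_0(n)|>b_n$.
\item \textbf{Step II:} If Step I did not reject, reject $\HH_0$ exactly
when $X_s^*>\tau_n$.
\end{itemize}

\begin{remark}
Both $\log n$ and $\log mn$ appear in the threshold in \cite{NCH}. The
difference adds a constant to $\tau_n^2$ and changes the powers of $n$
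below by constant factors only. All our theorems hold for either choice.
\end{remark}

\subsection{Computation cost}

The test is computed by dynamic programming, as in \cite{NCH}. Let
$Y(i,j,u)$ be the largest sum along a significant chain of length $u$
ending at $(i,j)$, or $-\infty$ if there is none. At a significant node,
$Y(i,j,1)=X(i,j)$ and, for $u\ge2$,
\[
Y(i,j,u)=X(i,j)+\max_{|i'-i|\le C}Y(i',j-1,u-1).
\]
Step I rejects exactly when some $Y(i,j,\lfloor b_n\rfloor+1)$ is
finite. Otherwise $X_s^*$ is the largest $Y(i,j,u)/\sqrt u$ with
$u\le b_n$. The cost is therefore $O(n\log n)$.

\section{Asymptotic properties}\label{sec:asym}

We treat the two errors in turn and then combine them.

\subsection{Behavior under $\HH_0$}

For $t\ge0$, let $Q_k(t)$ be the null probability that $k$ given
consecutive columns are crossed by a significant chain of length $k$
with score above $t$. Put
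\[
Q(t)=\sum_{k\ge1}Q_k(t).
\]
This function depends only on $m$, $C$ and $x^*$. The next theorem
takes the place of \cite[Theorem 3.1]{NCH}.

\begin{theorem}\label{th:null}
We have $\PP_0(|L_0(n)|>b_n)\to0$. For every $\beta>0$ with
$D\rho^\beta<1$, there is a constant $\sigma$ such that, for all $n$ and
all $t\ge0$,
\begin{equation}\label{eq:null}
\PP_0(X_s^*>t)\le nQ(t)\le
\sigma n\exp\Big\{-\frac{t^2}{2(1+\beta)}\Big\}.
\end{equation}
\end{theorem}

\subsection{Asymptotic behavior under $\HH_1$}

We consider two conditions on the signal, each required for all large
$n$. The first is that, for some $\zeta>0$ and $0<\alpha\le1$,
\begin{equation}\tag{A}\label{eq:A}
\ell_n\ge\zeta n^\alpha\quad\text{and}\quad
p_1\ge\rho^{\alpha/(1+\epsilon)}.
\end{equation}
The second is
\begin{equation}\tag{B}\label{eq:B}
\tau_n^2\le\mu^2\big\lceil\log_{1/p_1}\ell_n\big\rceil .
\end{equation}
The hypothesis of \cite[Theorem 3.2]{NCH} implies \eqref{eq:A}, on
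letting $n\to\infty$ in its exponent. The hypothesis of
\cite[Theorem 3.3]{NCH}, which has an additional factor $1-\epsilon$
inside the ceiling, implies \eqref{eq:B}. So the following result
contains both of those theorems.

\begin{theorem}\label{th:alt}
Let $\epsilon,\delta_2>0$ be arbitrary. Under \eqref{eq:A},
$\PP_1(|L_0(n)|>b_n)\to1$. Under \eqref{eq:B},
$\PP_1(X_s^*>\tau_n)\to1$. Both limits are uniform over the position and
shape of $\LL_n^0$.
\end{theorem}

\subsection{Asymptotic power}

\begin{definition}[cf. \cite{ADH05}]
A test is \emph{asymptotically powerful} if its type-I error, plus its
largest type-II error over chains of length $\ell_n$, tends to zero.
\end{definition}

We can now state the corrected form of \cite[Theorem 3.4]{NCH}.

\begin{theorem}\label{th:main}
Assume \eqref{eq:A} or \eqref{eq:B}. The two-step test is asymptotically
powerful provided that
\begin{equation}\label{eq:exact}
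nQ(\tau_n)\to0 .
\end{equation}
Condition \eqref{eq:exact} holds whenever
\begin{equation}\label{eq:explicit}
D\rho^{\delta_2}<1 .
\end{equation}
\end{theorem}

Indeed, the type-II error vanishes by Theorem \ref{th:alt}, and under
\eqref{eq:exact} the type-I error vanishes by Theorem \ref{th:null}.
Given \eqref{eq:explicit}, choose $\beta\in(0,\delta_2)$ with
$D\rho^\beta<1$. Then \eqref{eq:null} gives
$nQ(\tau_n)\le\sigma n^{-(\delta_2-\beta)/(1+\beta)}\to0$.

\begin{remark}
For any level $x^*$ allowed in \cite{NCH} we have $D\rho<1$, so
\eqref{eq:explicit} holds for all $\delta_2$ above the number
$\log_{1/\rho}D<1$. If instead $\delta_2>0$ is prescribed, then by
\eqref{eq:rhobounds} it suffices to take $x^*$ so large that
$p<D^{-1-1/\delta_2}$; note that this also lowers $p_1$. If $m=1$, then
\eqref{eq:explicit} always holds.
\end{remark}

The next result is not used in proving Theorem \ref{th:main}. It shows
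that Theorem \ref{th:main} includes every case in which
\cite[Theorem 3.4]{NCH} is true, and that there are cases in which it is
false.

\begin{theorem}\label{th:sharp}
(i) If \eqref{eq:exact} fails, the type-I error of the two-step test
does not tend to zero.

(ii) If $m\ge2$, $p\le1/3$ and
\[
0<\delta_2\le\frac{2}{5(x^*+2)^2},
\]
then $\PP_0(X_s^*>\tau_n)\to1$, so the type-I error tends to one.
\end{theorem}

Every level allowed in \cite{NCH} has $p\le\rho<1/3$, and both signal
conditions of \cite{NCH} are met when $\ell_n=n$ and $\mu$ is large.
Thus (ii) contradicts Theorems 3.1 and 3.4 of \cite{NCH} for small
$\delta_2$.

\section{Numerical study}\label{sec:num}

We evaluate the bounds in the setting of \cite[Section IV]{NCH}, where
$m=10$, $C=1$, $p=0.1$, $x^*\approx1.2816$ and
$\epsilon=\delta_2=10^{-4}$. The value of $\rho$ tabulated there is
$0.2691$. Nothing in this section is used in the proofs.

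By Theorem \ref{th:sharp}, the type-I error tends to one for all
$\delta_2\le0.037$. There is a quick independent check that $10^{-4}$ is
too small. By \cite{CH06}, the longest significant chain under $\HH_0$
has about $\log_{1/\rho}n$ nodes. A significant value has mean about
$1.755$, so the score of this one chain is about
$1.755(\log_{1/\rho}n)^{1/2}\approx(2.35\log n)^{1/2}$.

Condition \eqref{eq:explicit} holds for $\delta_2\ge0.84$. Between
$0.037$ and $0.84$ the outcome is decided by \eqref{eq:exact}; we do not
have a closed form for the transition point.

Since \eqref{eq:A} does not involve $\delta_2$, the detectable means
derived from it in \cite{NCH} survive the correction. With
$\delta_2=0.84$, the test is asymptotically powerful for $\mu\ge0.67$ if
$\ell_n\ge\zeta n$, and for $\mu\ge1.33$ if $\ell_n\ge\zeta\sqrt n$.

\section{Extension}\label{sec:ext}

Increasing $\delta_2$ does make \eqref{eq:B} more demanding. This loss
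can be avoided by changing the statistic of Step II and keeping its
threshold. We combine the dyadic intervals of \cite{ADH05} with the idea
of summing over a whole strip from \cite{maze}.

A \emph{window} of width $w\in\{1,2,4,\dots\}$ consists of all nodes in
columns $(s-1)w+1,\dots,sw$, for an integer $1\le s\le n/w$.
\begin{itemize}
\item \textbf{Step II$'$:} If Step I did not reject, reject $\HH_0$
exactly when some window, of width $w$ say, has sum above
$\tau_n\sqrt{mw}$.
\end{itemize}
There are fewer than $2n$ windows, and the sum over a window of width
$2w$ is obtained by adding two sums of width $w$. So Step II$'$ costs
$O(n)$.

\begin{theorem}\label{th:repair}
For every $x^*$ and all $\epsilon,\delta_2>0$, the test formed by Steps
I and II$'$ is asymptotically powerful whenever
\begin{equation}\label{eq:window}
\mu\sqrt{\ell_n/(4m)}-\tau_n\to\infty .
\end{equation}
In particular, this is so under \eqref{eq:A} and under \eqref{eq:B}.
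\end{theorem}

Condition \eqref{eq:window} also covers $\ell_n\ge c\log n$ with
$c\mu^2>8m(1+\delta_2)$, whereas \eqref{eq:A} and \eqref{eq:B} force
$\ell_n$ to grow at least like a power of $n$. Here $m$ is still fixed,
as it is in \cite[Theorem 3.4]{NCH}. We do not treat the variant with
$m\to\infty$ outlined in \cite[Section V]{NCH}.

\section{Conclusion}

The two-step test can be analyzed without knowing the limiting behavior
of the longest significant run. A union bound controls the false alarms,
and one good block of the hidden chain guarantees detection. This proves
the theorem of \cite{NCH} wherever it is true. In the remaining cases
the scan threshold is too low, and one can either raise it or scan over
windows.

\appendices

\section{Proof of Theorem \ref{th:null}}\label{app:null}

Take $k=\lfloor b_n\rfloor+1$. A union bound over the first column of a
chain, together with \eqref{eq:rho}, gives
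\[
\PP_0(|L_0(n)|>b_n)\le nP_k=n\rho^{k+o(k)}=n^{-\epsilon/2+o(1)}\to0 .
\]
A union bound over the first column and the length gives
$\PP_0(X_s^*>t)\le nQ(t)$.

Now let $k\ge1$ be arbitrary. Ignoring the score, we get
$Q_k(t)\le P_k$. Ignoring significance, we get
$Q_k(t)\le mD^ke^{-t^2/2}$, because the score of each fixed chain is
$N(0,1)$. Hence
\[
Q_k(t)^{1+\beta}\le P_k^\beta\cdot mD^ke^{-t^2/2}.
\]
Taking roots and summing over $k$ proves \eqref{eq:null} with
\[
\sigma=\sum_{k\ge1}\big(mD^kP_k^\beta\big)^{1/(1+\beta)} .
\]
This series converges by the root test, since $D\rho^\beta<1$.
\hfill$\square$

\section{Proof of Theorem \ref{th:alt}}\label{app:alt}

An $N(\mu,1)$ variable conditioned to exceed $x^*$ has a mean $\nu>\mu$.
Fix $a\in(\mu,\nu)$. Cut $\lfloor\ell_n/k\rfloor$ disjoint blocks of $k$
consecutive nodes from $\LL_n^0$. Call a block \emph{good} if it is
significant and its average exceeds $a$.

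Given that a block is significant, its values are i.i.d.\ with mean
$\nu$. By the weak law of large numbers, a block is therefore good with
probability at least $p_1^k/2$ once $k$ is large. The blocks are
independent, so
\[
\PP_1(\text{no block is good})\le
\exp\big\{-\lfloor\ell_n/k\rfloor\,p_1^k/2\big\}.
\]
This tends to zero if $k$ is of order $\log n$ and
$\ell_np_1^k\ge cn^\gamma$ for some constants $c,\gamma>0$. It remains
to choose $k$.

Under \eqref{eq:A}, take $k=\lfloor b_n\rfloor+1$. A good block then
gives $|L_0(n)|>b_n$, and
\[
\ell_np_1^k\ge\zeta n^\alpha p_1\rho^{\alpha b_n/(1+\epsilon)}
=\zeta p_1n^{\alpha\epsilon/(2+2\epsilon)} .
\]

Under \eqref{eq:B}, take $k=\lceil\tau_n^2/a^2\rceil$. A good block then
gives $X_s^*>a\sqrt k\ge\tau_n$. Condition \eqref{eq:B} implies
$\ell_n\ge p_1^{1-\tau_n^2/\mu^2}$, so
\[
\ell_np_1^k\ge p_1^{\,2-\tau_n^2(\mu^{-2}-a^{-2})}=p_1^2\,n^\gamma ,
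\]
where $\gamma=2(1+\delta_2)(\mu^{-2}-a^{-2})\log(1/p_1)>0$.
\hfill$\square$

\section{Proof of Theorem \ref{th:sharp}}

Let $e_n=\PP_0(X_s^*>\tau_n)$. The type-I error is at least $e_n$.

\emph{Part (i).} Call a column \emph{blank} if it has no significant
node. We use blank columns to separate chains, as in the reliability
bounds for runs in \cite{CH06} (restated in
\cite[Theorem 3.1]{NCHnet}). Put $h=\lfloor(n-1)/2\rfloor$. For
$1\le j,k\le h$, let $E_{j,k}$ be the event that
\begin{enumerate}
\item no significant chain within columns $1,\dots,j-1$ has score above
$\tau_n$;
\item columns $j$ and $j+k+1$ are blank;
\item a significant chain of length $k$ with score above $\tau_n$
crosses columns $j+1,\dots,j+k$.
\end{enumerate}
The three requirements concern disjoint sets of columns, so
\[
\PP_0(E_{j,k})\ge(1-e_n)(1-p)^{2m}Q_k(\tau_n).
\]
These events are disjoint. Suppose that $E_{j,k}$ and $E_{j',k'}$ both
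occur. If $j<j'$, the chain given by $E_{j,k}$ ends before the blank
column $j'$, which violates the first requirement of $E_{j',k'}$. By
symmetry $j=j'$. Then $k=k'$, since $j+k+1$ is the first blank column
after $j$.

Each $E_{j,k}$ implies $X_s^*>\tau_n$. Also
$h\sum_{k>h}Q_k(\tau_n)\le h\sum_{k>h}P_k\to0$ by \eqref{eq:rho}.
Summing over $j$ and $k$ yields
\begin{equation}\label{eq:lower}
e_n\ge(1-e_n)(1-p)^{2m}\big(hQ(\tau_n)-o(1)\big).
\end{equation}
Thus $e_n\to0$ forces \eqref{eq:exact}.

\emph{Part (ii).} By \eqref{eq:lower}, it suffices to show that
$nQ(\tau_n)\to\infty$. Put $a=x^*+2>0$ and
$k=\lceil\tau_n^2/a^2\rceil$. Let $\xi_1,\dots,\xi_k$ be i.i.d.\
$N(0,1)$ with sum $S$, and let
\[
r_k=\PP(\min\nolimits_i\xi_i>x^*,\ S>ak).
\]
There are $2^k$ chains that cross $k$ given columns within the first two
rows. For each, consider the event that it is significant, its sum
exceeds $ak$, and the other $k$ nodes of this $2$-by-$k$ array are not
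significant. These events are disjoint, and $a\sqrt k\ge\tau_n$, so
\[
Q_k(\tau_n)\ge2^k(1-p)^kr_k\ge(4/3)^kr_k .
\]
Shifting every variable by $a$ (Cram\'er's change of measure) gives
\[
r_k=e^{-ka^2/2}\,
\mathbb{E}\big[e^{-aS};\ \min\nolimits_i\xi_i>-2,\ S>0\big].
\]
The event $\max_i|\xi_i|<2$ has probability at least $0.95^k$. Given
this event, the $\xi_i$ are i.i.d., symmetric and continuous, with
variance at most $1$. By Chebyshev's inequality and symmetry,
$0<S\le2\sqrt k$ then has conditional probability at least $3/8$.
Therefore
\[
r_k\ge\tfrac38\,0.95^k\,e^{-2a\sqrt k-ka^2/2}.
\]
Since $\frac43\cdot0.95>e^{1/5}$, we obtain
$Q_k(\tau_n)\ge e^{k/5-ka^2/2}$ for large $n$. Finally,
$\tau_n^2/a^2\le k\le\tau_n^2/a^2+1$ gives
\[
nQ(\tau_n)\ge e^{-a^2/2}\,n^{2(1+\delta_2)/(5a^2)-\delta_2},
\]
which tends to infinity when $0<\delta_2\le2/(5a^2)$.
\hfill$\square$

\section{Proof of Theorem \ref{th:repair}}

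Under $\HH_0$, each window sum divided by $\sqrt{mw}$ is $N(0,1)$. So
Step II$'$ rejects with probability at most
$2ne^{-\tau_n^2/2}=2n^{-\delta_2}$. Step I is covered by Theorem
\ref{th:null}.

Under $\HH_1$, let $w$ be the largest power of two with
$2w-1\le\ell_n$. Then $w>\ell_n/4$, and the columns crossed by $\LL_n^0$
contain a window of width $w$. Its sum divided by $\sqrt{mw}$ is
$N(\mu\sqrt{w/m},1)$, so by \eqref{eq:window} it exceeds $\tau_n$ with
probability tending to one. As seen in Appendix \ref{app:alt}, each of
\eqref{eq:A} and \eqref{eq:B} gives $\ell_n\ge cn^\gamma$ with
$c,\gamma>0$, and this implies \eqref{eq:window}.
\hfill$\square$

\end{document}
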